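# A SHORT PROOF OF THE TANG–CHANG–LIU–LIU CONVERGENCE THEOREM FOR A HYBRID PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang, Chang, Liu and Liu proved the strong convergence of a hybrid projection algorithm on a bounded closed convex subset of a uniformly convex and uniformly smooth Banach space. Their theorem treats one closed quasi-φ-nonexpansive mapping and countably many closed, asymptotically regular, uniformly quasi-φ-asymptotically nonexpansive mappings with a common fixed point, under lower bounds on the weights. We give a short proof by evaluating one elementary identity first at a common fixed point and then at the limit of the iterates. No modulus of convexity of the dual space is involved. The same proof allows smoothness in place of uniform smoothness, and weaker conditions on the weights.

**AMS Subject Classification:** 47H09, 47H10

**Key Words:** hybrid projection algorithm, quasi-φ-asymptotically nonexpansive mapping, generalized projection, variance identity

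## 1. Introduction

In what follows, $C$ is a nonempty closed convex set in a real Banach space $E$ with dual $E^*$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. The duality mapping $J$, the functional $\phi$, the projection $\Pi$ and the relevant classes of mappings are recalled in Section 2.

In 2008, Takahashi, Takeuchi and Kubota [9] introduced the shrinking projection method for nonexpansive mappings in Hilbert spaces. It projects the initial point onto a decreasing sequence of convex sets. In 2009, Kimura and Takahashi [6] studied this method for families of relatively nonexpansive mappings in Banach spaces, imposing a separate inequality for each mapping.

In 2010, Tang, Chang, Liu and Liu [10] combined mappings $S,T_1,T_2,\dots$ into one average, so that each step imposes a single inequality:

$$
\begin{cases}
x_0\in C,\quad C_0=C,\\
y_n=J^{-1}\Big(\alpha_nJSx_n+\beta_nJx_n+\sum_{i=1}^\infty\gamma_{ni}JT_i^nx_n\Big),\\
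C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)+\xi_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}\tag{1.1}
$$

Their main result is Theorem 3.1 below under the stronger assumptions that $E$ is uniformly smooth and

$$
\liminf_{n\to\infty}\alpha_n\beta_n>0,\qquad \liminf_{n\to\infty}\beta_n\gamma_{ni}>0\quad(i\ge1).\tag{1.2}
$$

The difficulty is to recover the individual points $Sx_n$ and $T_i^nx_n$ from their average $y_n$. In [10] this is done by applying a countable version of Xu's inequality [13] in $E^*$,

$$
\Big\|\sum_j\lambda_jf_j\Big\|^2\le\sum_j\lambda_j\|f_j\|^2-\lambda_k\lambda_l\,g(\|f_k-f_l\|),\tag{1.3}
$$

where $g$ is a modulus of convexity on a ball, and by using the uniform continuity of $J$ and $J^{-1}$ on bounded sets. The other proofs known to us for such averaged schemes also rely on uniform convexity in the dual. See [3], [4] and, in 2026, [11, Lemmas 4.4 and 4.5].

This note shows that the detour through the dual is unnecessary. The average of the $\phi$-distances from a point $z$ to the averaged points exceeds $\phi(z,y_n)$ by a number $v_n$ that *does not depend on $z$*. Taking for $z$ a common fixed point shows that $v_n\to0$. Taking $z=\lim x_n$ then handles all the mappings at once.

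The separate ingredients are known. The identity (Lemma 2.2) is the bias–variance decomposition for Bregman divergences; see [7] and [12, Theorem 11]. Lemma 2.1 is the classical midpoint argument for nearest points, and it contains the bounded case of a lemma of Kamimura and Takahashi [5]. Inserting the limit of the iterates into the inequality defining $C_{n+1}$ is done in [6] and [2], and [6] also uses subsequences to relax conditions on the weights. Closedness and asymptotic regularity are used as in [10]. Our contribution is the use of the identity at two points in place of (1.3).

## 2. Preliminaries

From now on $E$ is uniformly convex and smooth. Uniform convexity means that $a_n-b_n\to0$ whenever $a_n,b_n$ are unit vectors with $\|a_n+b_n\|\to2$. For $x\in E$, let $Jx$ be the unique element of $E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We quote only the textbook facts that $J:E\to E^*$ is bijective and norm-to-weak* continuous (see [8]). Set

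$$
\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .\tag{2.1}
$$

Then $\phi$ is continuous in each variable, $\phi(x,x)=0$, and

$$
(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2.\tag{2.2}
$$

The *generalized projection* $\Pi_Kw$ (see [1]) is the unique minimizer of $\phi(\cdot,w)$ over $K$.

A mapping $T:C\to C$ is called:

- *quasi-φ-nonexpansive* if $F(T)\neq\emptyset$ and $\phi(z,Tx)\le\phi(z,x)$ for $z\in F(T)$, $x\in C$;
- *quasi-φ-asymptotically nonexpansive*, with constants $1\le k_n\to1$, if $F(T)\ne\emptyset$ and $\phi(z,T^nx)\le k_n\phi(z,x)$ for $z\in F(T)$, $x\in C$, $n\ge1$;
- *closed* if $u_n\to u$ and $Tu_n\to w$ imply $Tu=w$;
- *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$.

As usual, $T^0$ is the identity. We also write

$$
\Delta(a,b)=\|a\|^2+\|b\|^2-\tfrac12\|a+b\|^2\ \ge\ \tfrac12(\|a\|-\|b\|)^2 .\tag{2.3}
$$

**Lemma 2.1.** *(i) If $\{a_n\},\{b_n\}$ are bounded and $\Delta(a_n,b_n)\to0$, then $a_n-b_n\to0$. In particular, $\Delta(a,b)>0$ for $a\ne b$.*

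*(ii) If $b$ minimizes $\phi(\cdot,w)$ over a convex set $K$, then $\Delta(a,b)\le\phi(a,w)-\phi(b,w)$ for all $a\in K$. In particular, $\Delta\le\phi$ on $E\times E$.*

*Proof.* (i) Otherwise, along a subsequence, $\|a_n-b_n\|\ge\varepsilon>0$ and $\|a_n\|\to r$. By (2.3), $\|b_n\|\to r$ and $\|a_n+b_n\|\to2r$, and clearly $2r\ge\varepsilon$. The unit vectors $a_n/\|a_n\|$ and $b_n/\|b_n\|$ then violate uniform convexity.

(ii) Since $\phi(\cdot,w)-\|\cdot\|^2$ is affine,

$$
\Delta(a,b)=\phi(a,w)+\phi(b,w)-2\phi\big(\tfrac{a+b}2,w\big).\tag{2.4}
$$

Now use $\phi(\frac{a+b}2,w)\ge\phi(b,w)$. For the last assertion take $K=E$ and $w=b$. □

This also shows that $\Pi_Kw$ exists when $K$ is nonempty, closed and convex. A minimizing sequence is bounded by (2.2) and Cauchy by (2.4) and (i), and its limit is the only minimizer by (ii).

**Lemma 2.2.** *Let $\{u_j\}\subset E$ be bounded, let $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, and let $y=J^{-1}(\sum_j\lambda_jJu_j)$. There is a number $v\ge0$ such that*

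$$
\sum_j\lambda_j\phi(z,u_j)=\phi(z,y)+v\qquad\text{for every }z\in E .
$$

*Proof.* All the series converge absolutely. By (2.1), the terms containing $z$ agree on the two sides, so the identity holds with $v=\sum_j\lambda_j\|u_j\|^2-\|y\|^2$. Taking $z=y$ gives $v\ge0$. □

## 3. Main Results

**Theorem 3.1.** *Let $E$ be uniformly convex and smooth, and let $C\subset E$ be nonempty, bounded, closed and convex. Suppose that $S:C\to C$ is closed and quasi-φ-nonexpansive, and that each $T_i:C\to C$ $(i\ge1)$ is closed, asymptotically regular and quasi-φ-asymptotically nonexpansive with constants $k_{n,i}$. Assume that*

$$
k_n:=\sup_{i\ge1}k_{n,i}\to1,\qquad F:=F(S)\cap\bigcap_{i=1}^\infty F(T_i)\ne\emptyset,
$$

*and that $\alpha_n,\beta_n,\gamma_{ni}\in[0,1]$ satisfy*

*(a) $\alpha_n+\beta_n+\sum_{i=1}^\infty\gamma_{ni}=1$ for all $n\ge0$;*

*(b) $\limsup_n\alpha_n>0$, and $\limsup_n\gamma_{ni}>0$ for each $i\ge1$.*

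*Generate $\{x_n\}$ by (1.1) with $\xi_n=\sum_{i=1}^\infty\gamma_{ni}(k_n-1)M$, where $M$ is any constant that bounds $\phi(z,x_n)$ for $z\in F$ and $n\ge1$. Then $x_n\to\Pi_Fx_0$ in norm.*

By (2.2), the value $M=4\sup_{x\in C}\|x\|^2$ is always admissible. So is the value $M=\sup_{z\in F,\,n\ge1}\phi(z,x_n)$ used in [10]. Since (1.2) implies (b), the theorem contains [10, Theorem 3.1]. (The sum in (a) is misprinted there as starting at $i=0$; the algorithm and the proof there start at $i=1$.)

*Proof.* Note that $\xi_n\to0$. There are four steps.

**(I) The iteration is well defined and $F\subset C_n$.** Suppose that $C_n$ is closed and convex, contains $F$, and $x_n=\Pi_{C_n}x_0$. This holds for $n=0$. Lemma 2.2 gives $v_n\ge0$ such that

$$
\alpha_n\phi(z,Sx_n)+\beta_n\phi(z,x_n)+\sum_{i=1}^\infty\gamma_{ni}\phi(z,T_i^nx_n)=\phi(z,y_n)+v_n\qquad(z\in E).\tag{3.1}
$$

For $z\in F$ we have $\phi(z,Sx_n)\le\phi(z,x_n)$ and $\phi(z,T_i^nx_n)\le\phi(z,x_n)+(k_n-1)M$, the latter trivially when $n=0$. Hence

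$$
\phi(z,y_n)+v_n\le\phi(z,x_n)+\xi_n\qquad(z\in F).\tag{3.2}
$$

Thus $F\subset C_{n+1}$. The function $\phi(\cdot,y_n)-\phi(\cdot,x_n)$ is continuous and affine, so $C_{n+1}$ is closed and convex, and $x_{n+1}$ is defined.

**(II) The iterates converge.** By Lemma 2.1(ii),

$$
0\le\Delta(z,x_n)\le\phi(z,x_0)-\phi(x_n,x_0)\qquad(z\in C_n).\tag{3.3}
$$

Take $z=x_m$ with $m\ge n$. The bounded sequence $\phi(x_n,x_0)$ is then nondecreasing, hence convergent, and so $\Delta(x_m,x_n)\to0$ as $m\ge n\to\infty$. By Lemma 2.1(i), $\{x_n\}$ is Cauchy. Its limit $p$ lies in every $C_n$, since these sets are closed and decreasing.

**(III) The limit belongs to $F$.** Since $p\in C_{n+1}$,

$$
\phi(p,y_n)\le\phi(p,x_n)+\xi_n\to0 .
$$

Also $\|y_n\|=\|Jy_n\|\le\sup_{x\in C}\|x\|$, so $y_n\to p$ by Lemma 2.1. Fix $z\in F$. Both $\phi(z,x_n)$ and $\phi(z,y_n)$ tend to $\phi(z,p)$, so (3.2) forces $v_n\to0$. Now evaluate (3.1) at $p$:

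$$
\alpha_n\phi(p,Sx_n)+\sum_{i=1}^\infty\gamma_{ni}\phi(p,T_i^nx_n)\le\phi(p,y_n)+v_n\to0 .\tag{3.4}
$$

By (b) and Lemma 2.1, $Sx_n\to p$ along a subsequence, and closedness gives $Sp=p$. Likewise, for each $i$, $T_i^nx_n\to p$ along a subsequence. Asymptotic regularity gives $T_i(T_i^nx_n)\to p$ along the same subsequence, and closedness gives $T_ip=p$.

**(IV) The limit is $\Pi_Fx_0$.** For $z\in F$ with $z\ne p$, letting $n\to\infty$ in (3.3) gives $\phi(z,x_0)-\phi(p,x_0)\ge\Delta(z,p)>0$. So $p$ is the unique minimizer of $\phi(\cdot,x_0)$ over $F$. □

**Remark.** None of the four lemmas quoted in [10] has been assumed. The variational characterization of $\Pi$, the closedness and convexity of the fixed point sets, and inequality (1.3) are not needed at all. What we need of the fourth, the Kamimura–Takahashi lemma, is proved in Lemma 2.1. The uniform continuity of $J$ and $J^{-1}$ is not used either. Nor is (1.3) present in disguise: it forces $E^*$ to be uniformly convex, that is, $E$ to be uniformly smooth, which Theorem 3.1 does not assume.

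Asymptotic regularity enters only at the end of step (III). The two variants stated in [10] therefore follow from the same argument.

**Corollary 3.1.** *In Theorem 3.1, replace asymptotic regularity by the following two assumptions for each $i$: $\liminf_n\gamma_{ni}>0$, and there is $L_i$ with $\|T_i^nx-T_i^ny\|\le L_i\|x-y\|$ for all $x,y\in C$ and $n\ge1$. Then $x_n\to\Pi_Fx_0$.*

*Proof.* Now (3.4) gives $T_i^nx_n\to p$ along the whole sequence. Hence $\|T_i^np-p\|\le L_i\|p-x_n\|+\|T_i^nx_n-p\|\to0$. Thus $T_i^np\to p$ and $T_i(T_i^np)\to p$, so $T_ip=p$. The rest is unchanged. □

**Corollary 3.2.** *Take $E$, $C$ and the weights as in Theorem 3.1. Suppose that $S,T_1,T_2,\dots:C\to C$ are closed and quasi-φ-nonexpansive, with common fixed point set $F\ne\emptyset$. If $\{x_n\}$ is generated by (1.1) with $T_i$ in place of $T_i^n$ and $\xi_n=0$, then $x_n\to\Pi_Fx_0$.*

*Proof.* With these replacements, (3.1)–(3.4) remain valid, and in step (III) each $T_i$ is treated exactly like $S$. □
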